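\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\kett}[1]{\lvert#1\rangle\!\rangle}
\newcommand{\pI}{\mathsf I}
\newcommand{\pX}{\mathsf X}
\newcommand{\pY}{\mathsf Y}
\newcommand{\pZ}{\mathsf Z}
\numberwithin{equation}{section}

\title{\Large\textbf{Private-capacity superactivation via squared Choi operators}}
\author{Claude}
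\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two quantum channels can carry secret messages together although neither
can do so alone. Zhu and Wang proved this for a four-level channel and a
qubit erasure channel with erasure probability $1/2\le p<1$, using explicit
matrix certificates of sizes $32\times32$ and $16\times16$. We give a
simpler proof of their theorem, with the same channels, rate and binary
measurement. Zero capacity comes from the fact that weighted squares of a
Choi operator and of its partial transpose always have a common extension.
The bound on the environment is read from the entries of the Stinespring
isometry. The same method gives a half-page proof that a known two-qubit
Pauli channel is activated throughout this erasure range.
\end{abstract}

\section{Introduction}
A channel has zero private capacity when no positive rate of messages can
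be both decoded at its output and kept from its
environment~\cite{CWY,Devetak}. Zhu and Wang~\cite{ZW} showed that this
property can be lost under tensor products. Their four-level channel has
zero private capacity because the environment can simulate the transpose
of the receiver's state, a mechanism that goes back to Br\'adler et
al.~\cite{BDHM}. Next to an erasure channel, however, a weak signal informs
the receiver to first order and the environment only to second order.

Superactivation of quantum capacity~\cite{SY} and nonadditivity of private
capacity~\cite{LWZG,SS} were known earlier. Independently of~\cite{ZW},
Uthirakalyani G, Halder and Elkouss~\cite{UHE} activated a two-qubit Pauli
channel at half erasure. Hirche~\cite{Hirche} extended their example to
$1/2\le p<1$ and placed the four-level channel in a one-parameter family.
El Ayachi and Rezki~\cite{ER} activated the Pauli channel with separable
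inputs and a four-dimensional helper.

The work in~\cite{ZW} lies in two certificates. The simulator is specified
by a $32\times32$ Choi matrix, whose verification requires sixteen
$4\times4$ matrix identities, each a sum over $64$ pairs of Kraus
operators. The leakage bound requires two $16\times16$ environment states
to be computed and put in block form in a specially chosen basis.

In this work we prove the theorem without either verification. First, a
general squaring identity (Lemma~\ref{lem:square}) does the transposed
simulation. It leaves a remainder that is the same for receiver and
environment, and this remainder is a marginal of a symmetric three-party
operator. Second, one table with four rows shows that the receiver's event
has zero background and, by Cauchy--Schwarz, bounds the environment's
signal by its background. The Pauli channel leaves no remainder, so a
reader who wants only some activating pair will find a still shorter
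argument in Section~\ref{sec:pauli}.

\paragraph{Borrowed ideas.}
The channels, encoding, measurement and constants of
Theorem~\ref{thm:main}, and the linear-versus-quadratic comparison, are due
to Zhu and Wang. Describing simulation by the environment as a marginal
problem is standard in the theory of compatible channels~\cite{HM,HKMU}.
Reading a bipartite operator as a four-party vector is familiar from
absolutely maximally entangled states~\cite{AME}. The simulator
of~\cite{UHE}, verified there through Pauli commutation relations, is an
unweighted instance of the extension in Lemma~\ref{lem:square}. Beyond
textbook facts, the only result we use without proof is the private coding
theorem stated below.

\section{The channels and the theorem}
Let $A=B=\mathbb C^4$, write $e_{ab}=\ket a\bra b$ for $0\le a,b\le3$, and
write $[\psi]=\ket\psi\bra\psi$ for any vector, normalized or not. With
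\[
D=\diag(1,-4,4,-1),\quad A_1=e_{01}-2e_{12}+e_{23},\quad
A_2=e_{02}-e_{13},\quad A_3=e_{03},
\]
and $(c_1,c_2,c_3)=(4,12,31)$, the two channels of~\cite{ZW} are
\begin{align}
\cN(X)&=\frac1{56}\Bigl(8X+DXD+\sum_{j=1}^3c_j
\bigl(A_jXA_j^\dagger+A_j^\dagger XA_j\bigr)\Bigr),\label{eq:N}\\
\cE_{2,p}(X)&=(1-p)X\oplus p\Tr(X)[e].\label{eq:E}
\end{align}
The second acts on a helper qubit $R$, and $\ket e$ is its erasure flag.

Entropy $S$, mutual information $I$ and Holevo information $\chi$ are in
bits. A rate is achievable if Bob's decoding error tends to zero and Eve's
state becomes independent of the uniform message in trace distance. The
private coding theorem~\cite{CWY,Devetak} (see also
\cite[Chapter~23]{Wilde}) has two parts. For a memoryless channel from a
finite alphabet to states on $BE$, and any input variable $U$, randomized
classical encoding achieves every rate below $\chi(U:B)-\chi(U:E)$. For a
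quantum channel $\Phi$, the supremum of achievable rates is
\begin{equation}
P(\Phi)=\sup_{n\ge1}\frac1n\sup\bigl(\chi(U:B^n)-\chi(U:E^n)\bigr),
\label{eq:P}
\end{equation}
where the inner supremum is over finite ensembles on $A^{\otimes n}$ and
$E$ is the environment of any Stinespring isometry for $\Phi$.

\begin{theorem}[Zhu--Wang]\label{thm:main}
For $1/2\le p\le1$ we have $P(\cN)=P(\cE_{2,p})=0$. For $1/2\le p<1$,
\begin{equation}
P(\cE_{2,p}\otimes\cN)\ge\frac{6\ln2}{49(27+169p)}(1-p)^2>0,
\label{eq:rate}
\end{equation}
and all smaller rates are achieved by classical wiretap codes, with Bob
applying one fixed two-outcome measurement to each pair of outputs.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}
We begin with a general criterion for zero capacity and apply it to both
factors. We then find an event that only the signal can trigger and bound
what Eve learns from that signal.

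\subsection{Zero capacity from a common extension}
Fix a maximally entangled vector $\Omega\in A\otimes A$ with identity
marginals, and call $J=(\id\otimes\Phi)([\Omega])$ the Choi operator of
$\Phi:A\to B$. Let $\Theta$ be transposition on $B$ followed by any fixed
unitary conjugation, and put $K'=(\id\otimes\Theta)(K)$. Two operators on
$AB$ are \emph{compatible} if they are the $AB$ and $AC$ marginals of one
positive operator on $ABC$, where $C$ is a copy of $B$. Compatible pairs
can be added and multiplied by positive numbers.

\begin{lemma}\label{lem:zero}
If the Choi operator $J$ of a channel $\Phi$ is compatible with $J$ or with
$J'$, then $P(\Phi)=0$.
\end{lemma}
\begin{proof}
The common extension is the Choi operator of a channel $A\to BC$. A
Stinespring isometry of that channel also dilates $\Phi$, with $C$ inside
the environment. After $n$ uses, $C^n$ holds Bob's state or its image under
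the spectrum-preserving linear map $\Theta^{\otimes n}$. Hence
$\chi(U:E^n)\ge\chi(U:C^n)=\chi(U:B^n)$ in~\eqref{eq:P}.
\end{proof}

For $p\ge1/2$ we can send a qubit to $B$ with probability $1-p$, to $C$
with probability $1-p$, and otherwise to neither, filling empty outputs
with $\ket e$. Both marginals are $\cE_{2,p}$, so $P(\cE_{2,p})=0$. For
$\cN$ we use the following source of compatible pairs.

\begin{lemma}[Squaring]\label{lem:square}
Let $K$ be Hermitian on $AB$, and let $W\succeq0$ be a diagonal matrix
acting on the factor $A$. Then $KWK$ and $K'WK'$ are compatible.
\end{lemma}
\begin{proof}
With $\Gamma$ the partial transpose on $B$, set
\[
\psi_k=\sum_{a,b,c}\bra{ab}K\ket{kc}\,\ket{abc}
=\sum_{a,b,c}\bra{ac}K^\Gamma\ket{kb}\,\ket{abc}.
\]
The first expression shows that $\sum_kW_{kk}[\psi_k]$ has $AB$ marginal
$KWK$. The second shows that its $AC$ marginal is $K^\Gamma WK^\Gamma$. Now
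conjugate $C$ by the unitary in $\Theta$.
\end{proof}

\subsection{Why the four-level channel has zero private capacity}
\label{sec:zero}
Take $\Theta(e_{ab})=(-1)^{a+b}e_{3-b,3-a}$, which is time reversal for
spin $3/2$, and the singlet
\[
\Omega=\Omega_o+\Omega_m,\qquad
\Omega_o=\ket{30}-\ket{03},\qquad \Omega_m=\ket{12}-\ket{21}.
\]
The subscripts refer to the outer levels $0,3$ and the middle levels $1,2$.
With this choice, the Choi operator of $\Theta$ is the swap $F$.

The errors of $\cN$ all come from one curve. Let
$\xi(\lambda)=\ket0+2\lambda\ket1+2\lambda^2\ket2+\lambda^3\ket3$ and
expand $\xi(\lambda)^{\otimes2}=\sum_{j=0}^6\lambda^j\phi_j$, so that
\begin{align*}
\phi_0&=\ket{00},&\phi_2&=2\ket{02}+4\ket{11}+2\ket{20},\\
\phi_1&=2\ket{01}+2\ket{10},&
\phi_3&=\ket{03}+4\ket{12}+4\ket{21}+\ket{30},
\end{align*}
and $\phi_{6-j}$ is $\phi_j$ with each level $a$ replaced by $3-a$.
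Applying $A_3,A_2,A_1,D,A_1^\dagger,A_2^\dagger,A_3^\dagger$ to the second
factor of $\Omega$ gives, up to signs,
$\phi_0,\phi_1/2,\phi_2/2,\phi_3,\phi_4/2,\phi_5/2,\phi_6$. The Choi
operator $J$ of $\cN$ therefore satisfies
$56J=K+\frac{40}3([\phi_0]+[\phi_6])$, where
\begin{equation}
K=8[\Omega]+K_+,\qquad K_+=\sum_{j=0}^6\mu_j[\phi_j],\qquad
\mu=(\tfrac{53}3,3,1,1,1,3,\tfrac{53}3).
\label{eq:K}
\end{equation}
The classical term $[\phi_0]+[\phi_6]$ is compatible with its primed
version, through the sum of the projectors on $\ket{003}$ and $\ket{330}$.
So it suffices to show that $K$ and $K'$ are compatible. The amount $40/3$
was split off to make the correction in~\eqref{eq:even} rank one.

\paragraph{Step 1: finding $K'$.}
Let $\Psi$ be the map with Choi operator $K$, namely the bracket
in~\eqref{eq:N} with $c_3=53/3$. The map $\Theta$ reverses products and
negates each of the seven errors, and adjoint errors have equal weights.
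Thus $\Theta\Psi=\Psi\Theta$. The matrices fixed by $\Theta$ are spanned by
$I_o=e_{00}+e_{33}$, $I_m=e_{11}+e_{22}$, $X_1=e_{01}-e_{23}$,
$X_2=e_{02}+e_{13}$ and their adjoints, and
\begin{align*}
\Psi(X_1)&=(8-4+12)X_1,&\Psi(I_o)&=\tfrac{80}3I_o+16I_m,\\
\Psi(X_2)&=(8+4+4)X_2,&\Psi(I_m)&=16I_o+40I_m.
\end{align*}
With $G=2I_o+3I_m$, these say that
\begin{equation}
\Psi(X)=16X+\tfrac43\Tr(GX)\,G\qquad\text{whenever }\Theta(X)=X.
\label{eq:even}
\end{equation}
Apply this to $X+\Theta(X)$ for arbitrary $X$ and pass to Choi operators:
\[
K+K'=16[\Omega]+H,\qquad H=16F+\tfrac83\,G\otimes G.
\]
Write $H=H_++H_-$ for its parts on the symmetric and antisymmetric
subspaces. On $\ket{ab}\pm\ket{ba}$ it has eigenvalue
$\frac83(G_{aa}G_{bb}\pm6)$. In particular
$H_-=-\frac83[\Omega_o]+4[\Omega_m]$, so $8[\Omega]+H_-$ has rank one and
\begin{equation}
K'=\tfrac43[\widetilde\Omega]+(H_+-K_+),\qquad
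\widetilde\Omega=2\Omega_o+3\Omega_m.
\label{eq:Kprime}
\end{equation}

\paragraph{Step 2: squaring leaves equal remainders.}
Take $W=\diag(3,2,2,3)/80$ on the first factor. The vectors $W\Omega$ and
$W\widetilde\Omega$ are antisymmetric, while $K_+$ and $H_+$ live on the
symmetric subspace. Hence squaring~\eqref{eq:K} or~\eqref{eq:Kprime} with
weight $W$ produces no cross terms. It reproduces the two rank-one terms,
because $\bra\Omega W\ket\Omega=\frac18$ and
$\bra{\widetilde\Omega}W\ket{\widetilde\Omega}=\frac34$.

The compression of $W$ to the symmetric subspace multiplies
$\ket{ab}+\ket{ba}$ by $(W_{aa}+W_{bb})/2$. This is $\frac3{80}$,
$\frac1{32}$ or $\frac1{40}$ when none, one or both of $a,b$ are middle
levels, and the corresponding eigenvalues of $H_+$ are $\frac{80}3$, $32$
and $40$. The compression is therefore $H_+^{-1}$, which gives
$(H_+-K_+)W(H_+-K_+)=H_+-2K_++K_+WK_+$. Consequently
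\begin{equation}
K=KWK+\Lambda,\qquad K'=K'WK'+\Lambda,\qquad\Lambda=K_+-K_+WK_+.
\label{eq:remainder}
\end{equation}

\paragraph{Step 3: the remainder can be shared.}
Since $W$ is diagonal, $\bra{\phi_i}W\ket{\phi_j}=0$ for $i\ne j$. The
numbers $d_j=80\bra{\phi_j}W\ket{\phi_j}$ are $3,20,52,70,52,20,3$. So
$80\Lambda=\sum_jr_j[\phi_j]$ with $r_j=\mu_j(80-\mu_jd_j)$, that is,
\[
r=(477,60,28,10,28,60,477).
\]
Now expand $\xi(\lambda)^{\otimes3}=\sum_{j=0}^9\lambda^j\tau_j$. Each
\[
\tau_j=\phi_j\ket0+2\phi_{j-1}\ket1+2\phi_{j-2}\ket2+\phi_{j-3}\ket3
\]
is invariant under permutations of the three factors; terms with an index
outside $0,\dots,6$ are zero. Both marginals of $\sum_jm_j[\tau_j]$ thus
give $[\phi_j]$ the weight $m_j+4m_{j+1}+4m_{j+2}+m_{j+3}$. For
$m=(408,8,8,5,0,0,5,8,8,408)$ these weights are
\[
408+32+32+5=477,\qquad8+32+20=60,\qquad8+20=28,\qquad5+5=10,
\]
and their mirror images. Hence $\Lambda$ is compatible with itself. By
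\eqref{eq:remainder} and Lemma~\ref{lem:square}, $K$ is compatible with
$K'$, and Lemma~\ref{lem:zero} gives $P(\cN)=0$.

\subsection{One table for Bob and Eve}
Write the Stinespring isometry of $\cN$ as
$V\ket a=\sum_b\ket b\otimes V_{ba}$, a matrix with entries in $E$:
\[
V=\begin{pmatrix}
\alpha+\beta&x'&y'&z'\\
x&\alpha-4\beta&-2x'&-y'\\
y&-2x&\alpha+4\beta&x'\\
z&-y&x&\alpha-\beta
\end{pmatrix}.
\]
The eight letters are orthogonal vectors, one for each term
of~\eqref{eq:N}, whose squared norms are the weights of those terms. In
particular $\|\alpha\|^2=1/7$. The background and signal of~\cite{ZW} are
$\rho_0=([u]+[v])/10$ and $\rho_1=[w]/2$, where on $RA$
\[
u=2\ket{00}+\ket{11},\qquad v=\ket{02}+2\ket{13},\qquad
w=\ket{01}+\ket{12}.
\]
For $\psi\in\{u,v,w\}$ write $(I_R\otimes V)\psi=\sum_b\ket b_B\otimes\psi_b$
with $\psi_b\in RE$, and abbreviate $\ket0\otimes f+\ket1\otimes g$ to
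$(f,g)$. Copying columns of $V$ gives
\begin{equation}
\begin{array}{c|ccc}
b&u_b&v_b&w_b\\\hline
0&(2\alpha+2\beta,\ x')&(y',\ 2z')&(x',\ y')\\
1&(2x,\ \alpha-4\beta)&(-2x',\ -2y')&(\alpha-4\beta,\ -2x')\\
2&(2y,\ -2x)&(\alpha+4\beta,\ 2x')&(-2x,\ \alpha+4\beta)\\
3&(2z,\ -y)&(x,\ 2\alpha-2\beta)&(-y,\ x)
\end{array}
\label{eq:table}
\end{equation}

Bob's test is the projector $\Pi=[w]/2$ on $RB$. Contracting with $\bra w$
adds the first entry in row $1$ to the second entry in row $2$. The three
columns give $0$, $0$ and $2\alpha$. Hence the test never accepts the
background, and it accepts the signal with probability
$q=\|\alpha\|^2=1/7$.

On $RE$ the two inputs produce $\sigma_0=\frac1{10}\sum_b([u_b]+[v_b])$ and
$\sigma_1=\frac12\sum_b[w_b]$. The table shows that
\[
2w_0=-v_1,\qquad3w_1=4u_0-5v_2,\qquad3w_2=4v_3-5u_1,\qquad2w_3=-u_2.
\]
No vector appears twice on the right, and Cauchy--Schwarz gives
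$[af+bg]\preceq(a^2+b^2)([f]+[g])$ for real $a,b$. Therefore
$2\sigma_1\preceq\frac{4^2+5^2}9\cdot10\sigma_0$.

Let $\epsilon_i=\Tr_R\sigma_i$. Then $10\epsilon_0=4N_o+N_m$ and
$2\epsilon_1=N_m$, where $N_o$ and $N_m$ are the sums of $[V_{ba}]$ over
the outer and the middle columns of $V$. The diagonal entries contribute
$2[\alpha]+2[\beta]$ to $N_o$ and $2[\alpha]+32[\beta]$ to $N_m$. Every
other letter has weight $1$ in $N_o$ and at most $5$ in $N_m$. So
$N_m\preceq16N_o$, and altogether
\begin{equation}
\sigma_1\preceq\tfrac{205}9\,\sigma_0,\qquad\epsilon_1\preceq4\epsilon_0.
\label{eq:order}
\end{equation}

\subsection{From a weak signal to a private rate}
The last step is the comparison of~\cite{ZW}, stated for a general channel.
We bound the curvature of Eve's entropy directly, in place of their
reduction to a classical coin.

\begin{lemma}[Weak signal]\label{lem:weak}
Let $\Phi:A\to B$ be a channel and let $\rho_0,\rho_1$ be states on $RA$,
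with outputs $\sigma_i$ on $RE$ and $\epsilon_i$ on $E$. Suppose a
projector $\Pi$ on $RB$ accepts their outputs with probabilities $0$ and
$q$, and that $\sigma_1\preceq c\sigma_0$ and
$\epsilon_1\preceq c'\epsilon_0$ with $c,c'\ge3$. For $1/2\le p<1$, every
rate below
\[
\frac{2\ln2}{3\kappa}\,q^2(1-p)^2,\qquad\kappa=p(c-1)+(1-p)(c'-1),
\]
is achievable over $\cE_{2,p}\otimes\Phi$ with a fixed binary measurement
and classical coding.
\end{lemma}
\begin{proof}
Put $\rho_s=(1-s)\rho_0+s\rho_1$, and define $\sigma_s,\epsilon_s$
likewise. Fix $t\in[0,1/2]$. Alice's letter $U$ selects $\rho_0$ with
probability $3/4$ and $\rho_t$ with probability $1/4$. Bob records $Y=1$ if
the helper arrives and $\Pi$ accepts, and $Y=0$ otherwise. The event $Y=1$
has probability $(1-p)qt/4$ and identifies a letter of prior probability
$1/4$. Mutual information is the average relative entropy of posterior to
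prior, so
\begin{equation}
I(U:Y)\ge(1-p)qt/2.
\label{eq:bob}
\end{equation}

For Eve, fix $s\in[0,1/2]$ and work on the support of $\sigma_0$, where
$\sigma_s$ is invertible. The symmetric (Bogoliubov--Kubo--Mori) form
\[
\langle X,Z\rangle=\int_0^\infty
\Tr\bigl(X(\sigma_s+r)^{-1}Z(\sigma_s+r)^{-1}\bigr)\,dr
\]
is nonnegative on pairs of positive operators and has
$\langle\sigma_s,Z\rangle=\Tr Z$. With $\Delta=\sigma_1-\sigma_0$,
differentiating the logarithm gives
$\frac{d^2}{ds^2}S(\sigma_s)=-\langle\Delta,\Delta\rangle/\ln2$. Since
$\sigma_1=\sigma_s+(1-s)\Delta$ and
$c\sigma_0-\sigma_1=(c-1)\sigma_s-(1+(c-1)s)\Delta$,
\[
0\le\langle\sigma_1,c\sigma_0-\sigma_1\rangle
=c-1-(1-s)\bigl(1+(c-1)s\bigr)\langle\Delta,\Delta\rangle.
\]
The factor multiplying $\langle\Delta,\Delta\rangle$ is at least
$(1-s)(1+2s)\ge1$, so $\langle\Delta,\Delta\rangle\le c-1$. The same
argument applies to $\epsilon_s$ and $c'$.

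Eve holds the helper exactly when Bob does not, so her full state for the
input $\rho_s$ is $p\sigma_s\oplus(1-p)\epsilon_s$. Its entropy $f(s)$ is
$pS(\sigma_s)+(1-p)S(\epsilon_s)$ plus a constant. Hence
$f(s)+\kappa s^2/(2\ln2)$ is convex on $[0,1/2]$, and her Holevo
information is
\begin{equation}
f(t/4)-\tfrac34f(0)-\tfrac14f(t)\le\frac{3\kappa t^2}{32\ln2}.
\label{eq:eve}
\end{equation}
Take $t=8(1-p)q\ln2/(3\kappa)$, which is at most $\frac23\ln2<\frac12$. The
right sides of~\eqref{eq:bob} and~\eqref{eq:eve} then differ by the stated
rate. Bob's measurement does not alter Eve's marginal, so the coding
theorem applies to the channel from $U$ to $Y$ and Eve. Its decoder sees
only the classical string $Y^n$.
\end{proof}

For $\cN$ we found $q=1/7$, $c=205/9$ and $c'=4$. Thus
$\kappa=(27+169p)/9$, and the rate in Lemma~\ref{lem:weak} is the right
side of~\eqref{eq:rate}. This proves Theorem~\ref{thm:main}.\qed

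\section{Why the Pauli channel needs no remainder}
\label{sec:pauli}
This section is not needed for Theorem~\ref{thm:main}, and it uses only the
three lemmas. The two-qubit channel of~\cite{UHE} is
\[
\cF(\rho)=\frac16\sum_{Q\in\cP}Q\rho Q,\qquad
\cP=\{\pI\pY,\pI\pZ,\pX\pX,\pX\pZ,\pY\pI,\pY\pZ\},
\]
where a word $Q=Q_1Q_2$ denotes a tensor product of Pauli matrices.

\begin{proposition}\label{prop:pauli}
$P(\cF)=0$, and $P(\cE_{2,p}\otimes\cF)\ge(1-p)^2(\ln2)/108$ for
$1/2\le p<1$. A fixed binary measurement and classical coding achieve all
smaller rates.
\end{proposition}
\begin{proof}
Let $\Theta$ apply
$\rho\mapsto\pY\rho^{\mathsf T}\pY
=\frac12(-\rho+\pX\rho\pX+\pY\rho\pY+\pZ\rho\pZ)$ to each qubit. Counting
as in~\cite{BFP}, the Pauli map $\Theta\cF$ gives a word $Q$ the weight
$(6-2n)/24$, where $n$ words of $\cP$ agree with $Q$ in exactly one place.
Each first letter occurs $0$ or $2$ times in $\cP$ and each second letter
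$1$ or $3$ times, so $n$ is odd. The counts $2$ and $3$ occur together only
for $Q\in\cP$, so $n\le3$. All weights are therefore $0$ or $1/6$, and both
$J$ and $J'$ are $\frac23$ times a projector. Lemma~\ref{lem:square} with
$W=\frac32I$ makes them compatible, so $P(\cF)=0$.

Let $\ket{k,T}$ have the first qubit in state $\ket k$, and $R$ with the
second qubit in state $\kett T=(I\otimes T)(\ket{00}+\ket{11})/\sqrt2$. The
background is the uniform mixture of $\ket{0,\pI}$, $\ket{1,\pY}$ and
$\ket{1,\pZ}$, and the signal is $\ket{0,\pX}$; these four vectors are
from~\cite{UHE}. Let $\Pi$ project onto $\ket{1,\pY}$. The errors that keep
$k$ multiply $T$ by $\pY$ or $\pZ$, and those that flip $k$ multiply it by
$\pX,\pZ,\pI,\pZ$. So $\Pi$ never accepts the background, and $q=1/3$.

For input $\ket{k,T}$, Bob may apply $T$ to his second qubit without
affecting $RE$. The state on $RE$ is thus the marginal of
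$[g^T_{0k}]+[g^T_{1k}]$, where
\[
g^T_{jk}=\frac1{\sqrt6}\sum_{Q\in\cP}\bra jQ_1\ket k\,
\kett{TQ_2T}\otimes\ket Q_E.
\]
Comparing signs word by word gives $g^{\pX}_{00}=-g^{\pI}_{00}$ and
$g^{\pX}_{10}=-g^{\pI}_{10}-g^{\pY}_{01}-g^{\pZ}_{01}$. By
Cauchy--Schwarz, $\sigma_1\preceq3\cdot3\sigma_0$, and so also
$\epsilon_1\preceq9\epsilon_0$. Lemma~\ref{lem:weak} with $\kappa=8$ gives
the rate.
\end{proof}

Activation of $\cF$ on this range was proved in~\cite{Hirche}, with the
smaller bound $(1-p)^2\ln2/\bigl(216p(1+\sqrt3)\bigr)$. At $p=1/2$ the rate
in~\cite{UHE} is larger than ours.

\section{Discussion}
The two channels have zero private capacity for the same reason. For $\cF$,
the Choi operator and its partial transpose are reproduced by squaring. For
$\cN$, once a classical term is removed, they exceed their weighted squares
by the same symmetrically extendible operator. We do not claim a new
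simulator for $\cN$: the decomposition in Section~\ref{sec:zero} was found
by looking for structure in the certificate of~\cite{ZW}. Its advantage is
that positivity and the marginal conditions of the main part hold by
Lemma~\ref{lem:square}, whatever the entries of $K$ are.

The lemma also suggests where to look for further examples. Any channel
whose Choi operator and partial transpose are the same multiple of two
projectors has zero private capacity. It would be useful to know which of
these channels an erasure channel can activate.

\end{document}
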